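\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\disc}{\mathbb{D}}
\newcommand{\calt}{\circlearrowright}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

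\begin{document}
\title{Endomorphisms of Monotone Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an endomorphism of additive monotone convolution on the real line either takes only point masses as values or is, up to a dilation, the free subordination map of a possibly degenerate Cauchy distribution. No continuity is assumed. On the half-line, again without continuity, the nonconstant endomorphisms correspond bijectively to the positive functions $h$ such that $h'$ and $h'/h$ are nonzero Stieltjes functions. This family is related to the Markov-Krein transform and contains the conjugations by positive Boolean, free and monotone stable laws. For multiplicative monotone convolution we determine the weakly continuous endomorphisms on the half-line (with $\delta_0$ removed), and those on the circle which do not factor through the mean.
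\end{abstract}

Mathematics Subject Classification 2020: 46L53, 46L54, 30D05

Keywords: Monotone convolution, free subordination, automatic continuity, Markov-Krein transform

\tableofcontents

\section{Introduction}

In \cite{AH}, Arizmendi and Hasebe studied the subordination maps $\mathbb{A}_\sigma$ and $\mathbb{B}_\sigma$ given by
\[
\sigma\boxplus\mu=\sigma\rhd\mathbb{A}_\sigma(\mu),\qquad \sigma\boxtimes\mu=\sigma\calt\mathbb{B}_\sigma(\mu).
\]
Here $\rhd$ and $\calt$ are the monotone convolutions, which compose reciprocal Cauchy transforms $F_\mu$ and $\eta$-transforms $\eta_\mu$, respectively. Subordination maps are always homomorphisms for free convolution. From special choices of $\sigma$, the same paper derives four families which respect a \emph{monotone} convolution:
\begin{align*}
F_{\mathbb{A}_{a,b}(\mu)}(z)&=F_\mu(z-a+ib)+a-ib &&\text{on }(\cP(\R),\rhd), && a\in\R,\ b\geq0,\\
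F_{\MM_\alpha^+(\mu)}(z)&=-\big(-F_\mu(-(-z)^\alpha)\big)^{1/\alpha} &&\text{on }(\cP(\R_+),\rhd), && 0<\alpha\leq1,\\
\eta_{\mathbb{B}_{a,b}(\mu)}(z)&=e^{a-ib}\eta_\mu(e^{-a+ib}z) &&\text{on }(\cP(\tor),\calt), && a\geq0,\ b\in\R,\\
\eta_{\UU_\alpha^+(\mu)}(z)&=-\big(-\eta_\mu(-(-z)^\alpha)\big)^{1/\alpha} &&\text{on }(\cP(\R_+),\calt), && 0<\alpha\leq1.
\end{align*}
The first is subordination by the Cauchy distribution with center $a$ and scale $b$. It preserves $\rhd$, $\boxplus$ and the Boolean convolution $\uplus$ simultaneously.

We ask whether these are essentially the only endomorphisms of the four semigroups. By an endomorphism we mean any self-map which preserves the convolution; it need not be continuous, injective or surjective. Let $\D_c$ denote dilation by $c$.

\begin{theorem}\label{thm1}
Let $T$ be an endomorphism of $(\cP(\R),\rhd)$ such that $T(\mu)$ is not a point mass for at least one $\mu$. Then
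\[
T=\D_c\circ\mathbb{A}_{a,b}\qquad\text{for some } a\in\R,\ b\geq0,\ c\in\R\setminus\{0\}.
\]
In particular, $T$ is weakly continuous and injective, and it preserves $\boxplus$ and $\uplus$.
\end{theorem}

Thus every automorphism of the abstract semigroup $(\cP(\R),\rhd)$ respects the weak topology and the free and Boolean convolutions. The hypothesis on $T$ is needed, since there are discontinuous homomorphisms from $(\cP(\R),\rhd)$ to $\R$ (Example \ref{wild}).

On the half-line the maps $\MM_\alpha^+$ turn out to be a small part of the answer. Put $H_\mu(z)=-F_\mu(-z)$ for $z\in\C\setminus\R_-$, and let $\cH$ be the set of differentiable functions $h\colon(0,\infty)\to(0,\infty)$ such that $h'$ and $h'/h$ are nonzero Stieltjes functions.

\begin{theorem}\label{thm2}
For each $h\in\cH$, the formula
\[
H_{T_h(\mu)}=h^{-1}\circ H_\mu\circ h\qquad\text{on }(0,\infty)
\]
defines an endomorphism $T_h$ of $(\cP(\R_+),\rhd)$. Every endomorphism other than the constant map $\delta_0$ equals $T_h$ for a unique $h\in\cH$.
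\end{theorem}

The map $\MM_\alpha^+$ corresponds to $h(z)=z^\alpha$. We will see that $\cH$ contains a family indexed by an arbitrary continuous nonincreasing function. We will also see that, under a logarithmic moment condition, $T_h$ is obtained from some $\MM_\alpha^+\circ\D_c$ by conjugating with a Markov-Krein transform.

In the two multiplicative cases we assume continuity. For $\mu\in\cP(\tor)$, let $m_1(\mu)$ be its mean and $\bar\mu$ its image under complex conjugation.

\begin{theorem}\label{thm3}
The weakly continuous endomorphisms of $(\cP(\tor),\calt)$ are the maps
\[
\mu\mapsto\mathbb{B}_{a,b}(\mu),\qquad \mu\mapsto\mathbb{B}_{a,b}(\bar\mu),\qquad \mu\mapsto\Psi(m_1(\mu)),
\]
where $a\geq0$, $b\in\R$, and $\Psi\colon(\overline{\disc},\cdot)\to(\cP(\tor),\calt)$ is a continuous homomorphism.
\end{theorem}

\begin{theorem}\label{thm4}
The weakly continuous endomorphisms of $(\cP(\R_+)\setminus\{\delta_0\},\calt)$ are the constant map $\delta_1$ and the maps $\UU_\alpha^+\circ\mathbb{B}_{\delta_c}$ with $0<\alpha\leq1$ and $c>0$. Here $\mathbb{B}_{\delta_c}(\mu)=\D_c(\mu^{\uplus1/c})$.
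\end{theorem}

Further homomorphisms between convolution semigroups have been constructed since \cite{AH}, for instance in \cite{AA,HU}, and the maps $\mathbb{B}_\sigma$ were extended to $\cP(\R)$ in \cite{AHK}. We know of no earlier classification for a monotone convolution, even of the continuous automorphisms. For classical convolution, continuous homomorphisms into groups were studied by Mattner \cite{Mat}. The closest results belong to function theory. Eremenko \cite{E} showed that a Riemann surface carrying a nonconstant bounded holomorphic function is determined, up to conformal or anticonformal equivalence, by its semigroup of holomorphic self-maps. Hinkkanen \cite{Hi} treated $\C$, and Buzzard and Merenkov \cite{BM} treated epimorphisms for $\C^n$. In that setting the points of the space are recovered from the constant maps. Our semigroups contain at most one constant map, and our homomorphisms need not be onto.

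We recover the points from vector fields instead, in the spirit of Shanks and Pursell \cite{SP}, by means of a Wronskian identity known from Razmyslov's work \cite{R}. For automatic continuity we use rapidly convergent infinite products, a device going back to Dudley \cite{D}. The inverses available in a group are replaced by free subordination, which says that $\mu\boxplus\nu$ is a common right multiple of $\mu$ and $\nu$ with respect to $\rhd$.

Section \ref{sec2} realizes the four semigroups as semigroups of holomorphic maps, and Section \ref{sec3} treats their continuous endomorphisms together. Theorems \ref{thm3} and \ref{thm4} are proved in Section \ref{sec4}. Automatic continuity and Theorems \ref{thm1} and \ref{thm2} are proved in Section \ref{sec5}. Section \ref{sec6} contains examples.

\section{Preliminaries}\label{sec2}

\subsection{Notations}
\begin{enumerate}[\rm(1)]
\item We write $\R_+=[0,\infty)$ and $\R_-=(-\infty,0]$. The upper half-plane, the unit disc and the unit circle are $\C^+$, $\disc$ and $\tor$.
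\item $\cP(I)$ is the space of probability measures on $I$ with the weak topology. Holomorphic maps carry the topology of locally uniform convergence. Each transform of measures used below is a homeomorphism onto its image.
\item A \emph{translation} is a map $\tau_s(z)=z+s$ with $s$ real.
\item $\Gamma_{\lambda,M}=\{z:|\Re z|<\lambda\Im z,\ \Im z>M\}$ is a truncated cone.
\item Holomorphic vector fields are identified with functions. We put $[u,v]=uv'-u'v$ and $F^*v=(v\circ F)/F'$, and write $\Phi^u_t$ for the flow of $u$.
\end{enumerate}
We refer to \cite{P} for the Julia-Carath\'eodory theorem and the Carath\'eodory kernel theorem. We also use two facts due to Berkson and Porta \cite{BP}. Every continuous one-parameter semigroup of holomorphic self-maps of a domain conformally equivalent to $\disc$, starting at $\id$, is the flow of a holomorphic vector field. Every holomorphic $u$ on $\C^+$ with $\Im u\geq0$ generates such a semigroup.

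\subsection{Additive convolutions}
Let $F_\mu(z)=\big(\int(z-x)^{-1}\mu(dx)\big)^{-1}$ on $\C^+$ and $\cF=\{F_\mu:\mu\in\cP(\R)\}$. Monotone convolution is given by $F_{\mu\rhd\nu}=F_\mu\circ F_\nu$ \cite{Mu}. The following facts are standard; see \cite{BV} and, for subordination, \cite{Bi,BB07}.
\begin{enumerate}[\rm(F1)]
\item For a holomorphic self-map $F$ of $\C^+$, the nontangential limit of $F(z)/z$ at $\infty$ exists and equals $\inf\Im F(z)/\Im z$. It is $1$ if and only if $F\in\cF$. If $F\in\cF$ is not a translation, then $\Im F(z)>\Im z$ everywhere. Hence a composition in $\cF$ is a translation only if both factors are.
\item For $F\in\cF$, $\lambda>0$ and large $M$, the map $F$ is univalent on $\Gamma_{\lambda,M}$ and has a right inverse $F^{-1}\colon\Gamma_{\lambda,M}\to\C^+$ with $F^{-1}(z)/z\to1$ at $\infty$. Hence $F\circ X=F\circ Y$ implies $X=Y$ in $\cF$. Also, if $F$ is univalent and the range of $X\in\cF$ lies in that of $F$, then $F^{-1}\circ X\in\cF$.
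\item Free convolution is jointly continuous. For $\mu,\nu\in\cP(\R)$ there are $X,Y\in\cF$ with $F_{\mu\boxplus\nu}=F_\mu\circ X=F_\nu\circ Y=X+Y-\id$.
\end{enumerate}

For $\mu\in\cP(\R_+)$, the map $F_\mu$ extends to a self-map of $\C\setminus\R_+$. Taking square roots in $\C^+$, we identify $(\cP(\R_+),\rhd)$ with
\[
\cF_+=\big\{z\mapsto\sqrt{F_\mu(z^2)}:\mu\in\cP(\R_+)\big\}.
\]
It consists of the $F\in\cF$ which are \emph{symmetric}, that is $F(-\bar z)=-\overline{F(z)}$, and which map the open first quadrant into itself. Every symmetric univalent $F\in\cF$ lies in $\cF_+$. Indeed, such an $F$ takes imaginary values only on the imaginary axis, and $F(z)/z\to1$ nontangentially.

\begin{lemma}\label{sharp}
For $F=F_\mu\in\cF$ put $F^\sharp=F_{\mu\boxplus\mu}$ and $F^\flat=(\id+F^\sharp)/2$. Then $F^\sharp=F\circ F^\flat$. The maps $F^\sharp$ and $F^\flat$ depend continuously on $F$, and their derivatives have positive real part. In particular they are univalent, and they lie in $\cF_+$ if $F$ does.
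\end{lemma}
\begin{proof}
The identity and the continuity follow from (F3). With $f=F-\id$ we have $F^\flat=\id+f\circ F^\flat$. The Schwarz-Pick lemma gives $|f'\circ F^\flat|\leq\Im(f\circ F^\flat)/\Im F^\flat<1$. So $(F^\flat)'=1/(1-f'\circ F^\flat)$ has real part greater than $1/2$, and $\Re(F^\sharp)'>0$. If $F$ is symmetric, so are $F^\sharp$ and $F^\flat$.
\end{proof}

\subsection{Stieltjes functions}
We refer to \cite[Chapters 2, 6, 7]{SSV} for this subsection. A \emph{Stieltjes function} has the form $a+\int_{\R_+}(z+x)^{-1}m(dx)$, where $a\geq0$ and $m$ is a positive measure with $\int(1+x)^{-1}m(dx)<\infty$. A \emph{complete Bernstein function} is a holomorphic function $f$ on $\C\setminus\R_-$ with $f\geq0$ on $(0,\infty)$ and $\Im f\geq0$ on $\C^+$. Both classes are convex cones, closed under pointwise limits on $(0,\infty)$, and $f\mapsto1/f$ interchanges their nonzero elements.

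A nonzero complete Bernstein function satisfies $0\leq\arg f(z)\leq\arg z$ on $\C^+$. If moreover $f(x)\geq x$ on $(0,\infty)$, then $f-\id$ is complete Bernstein. The functions $H_\mu$, $\mu\in\cP(\R_+)$, are exactly the complete Bernstein functions with $H(x)/x\to1$ as $x\to\infty$. They satisfy $H_\mu(x)\geq x$ and $H_{\mu\rhd\nu}=H_\mu\circ H_\nu$.

\subsection{Multiplicative convolutions}
Let $\eta_\mu(z)=1-zF_\mu(1/z)$, so that $\eta_{\mu\calt\nu}=\eta_\mu\circ\eta_\nu$ \cite{Be}. We use the descriptions of $\eta$-transforms in \cite{BB05}. For $\mu\in\cP(\tor)$, the maps $\eta_\mu$ are all the holomorphic self-maps of $\disc$ fixing $0$, and $\eta_\mu'(0)=m_1(\mu)$.

For $\mu\in\cP(\R_+)\setminus\{\delta_0\}$ we consider $F(z)=\log(-\eta_\mu(-e^z))$ on the strip $|\Im z|<\pi$. These are exactly the holomorphic maps which are real on $\R$ and satisfy
\begin{equation}\label{strip}
0<\Im F(z)\leq\Im z\quad(0<\Im z<\pi),\qquad \lim_{x\to-\infty}F(x)=-\infty.
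\end{equation}

\section{Continuous endomorphisms}\label{sec3}

Each of the four semigroups is now a composition semigroup $\cS$ of self-maps of a domain $\Delta$. We fix a conformal map $\xi\colon\Delta\to\disc$, two vector fields $d$ and $w$, and a field of scalars $\mathbb{K}$ as follows. The polynomial $q$ is defined by $d\cdot\xi'=q\circ\xi$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|l|c|c|c|c|c|c}
&\text{semigroup}&\Delta&\xi(z)&d&w&q(\zeta)&\mathbb{K}\\ \hline
\mathrm{I}&(\cP(\R),\rhd)&\C^+&\frac{z-i}{z+i}&i&i&(1-\zeta)^2/2&\C\\
\mathrm{II}&(\cP(\R_+),\rhd)&\C^+&\frac{z-i}{z+i}&i&i&(1-\zeta)^2/2&\R\\
\mathrm{III}&(\cP(\tor),\calt)&\disc&z&-z&-z&-\zeta&\C\\
\mathrm{IV}&(\cP(\R_+)\setminus\{\delta_0\},\calt)&|\Im z|<\pi&\tanh\frac z4&1&-z&(1-\zeta^2)/4&\R
\end{array}
\]
Let $\jmath$ be the reflection of $\Delta$ with $\xi\circ\jmath=\bar\xi$. In cases II and IV every element of $\cS$ commutes with $\jmath$. In cases I and III the map $F\mapsto\jmath\circ F\circ\jmath$ is an automorphism of $\cS$, corresponding to $\D_{-1}$ and to $\mu\mapsto\bar\mu$, respectively.

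\subsection{Generation by flows}
For $p$ holomorphic on $\disc$ with Taylor coefficients in $\mathbb{K}$, put $u_p=d\cdot(p\circ\xi)$. In the coordinate $\zeta=\xi(z)$ this is the vector field $qp$. Let $\cO$ be the algebra of those $p$ which are holomorphic near $\overline{\disc}$, and let $\fg=\{u_p:p\in\cO\}$. It is a real Lie algebra, since
\begin{equation}\label{bracket}
[u_p,u_r]=u_{q(pr'-p'r)}.
\end{equation}
Let $\cC$ be the convex cone of all $u_p$ such that
\begin{itemize}
\item in cases I--III, $p$ is bounded and $\Re p\geq0$;
\item in case IV, $\Im p(\zeta)\cdot\Im\zeta\leq0$ and $u_p(z)=O(1+|z|)$.
\end{itemize}
For $u\in\cC$, the flow exists for all $t\geq0$ and lies in $\cS$. In cases I and II, $\Im z$ is nondecreasing along trajectories and $\Phi^u_t-\id$ is bounded; in case II the flow is also symmetric and univalent. In case III, $|z|$ is nonincreasing. In case IV, $|\Im z|$ is nonincreasing and $\Phi_t^u$ restricts to an increasing homeomorphism of $\R$, so that (\ref{strip}) holds.

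We have $w\in\cC$ and
\begin{equation}\label{dom}
w+u_p\in\cC\qquad\text{whenever }\sup\nolimits_\disc|p|\leq1.
\end{equation}
In case IV this holds because $|\Im u_p(z)|\leq|\Im z|/\pi$ by the maximum principle. Moreover, $\cC\cap\fg$ has an interior point in $\fg$ for the norm $\sup_\disc|p|+\sup_\disc|p'|$, namely $p=1$ in cases I--III and $p=-\zeta$ in case IV.

\begin{lemma}\label{gen}
Let $\cE$ be a closed subsemigroup of $\cS$ containing $\Phi_t^u$ for all $u\in\cC\cap\fg$ and $t\geq0$. Suppose that $\cE$ contains each $F\in\cS$ for which $\Phi^w_t$ and $F\circ\Phi^w_t$ belong to $\cE$ for some $t\geq0$. Then $\cE=\cS$.
\end{lemma}
\begin{proof}
Replacing $p(\zeta)$ by $p(\varrho\zeta)$ with $\varrho\uparrow1$, we see that $\cC\cap\fg$ is dense in $\cC$. So $\cE$ contains the flows of all $u\in\cC$.

It suffices to show that $\cE$ contains a dense subset of $\cS$. In cases I and II let $F$ come from a compactly supported measure, and in case IV from a measure with compact support in $(0,\infty)$. In case III let $F'(0)>0$, which is enough because $\cE$ contains the rotations. For $0\leq s\leq1$ put
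\[
F_s=(1-s)\id+sF,\qquad r_s=(F-\id)/F_s'.
\]
There are $b,c>0$ such that, on $\Phi_b^w(\Delta)$ and for all $s$, we have $F_s'\neq0$ and
\[
|r_s|\leq c\quad(\mathrm{I,II}),\qquad |r_s(z)|\leq c|z|\quad(\mathrm{III}),\qquad |r_s'|\leq c\quad(\mathrm{IV}).
\]
In cases I and II this is because $F-\id$ is holomorphic at $\infty$, and in case III because $F_s'(0)\geq F'(0)$. In case IV, $F'>0$ on $\R$, and near the two ends of the strip $F-\id$ is a function of $e^z$ or of $e^{-z}$ holomorphic at $0$. So $\Re F'$ is bounded away from $0$, and $F-\id$, $F'$, $F''$ are bounded, on a thin strip around $\R$.

By these bounds, the vector fields $v_s=cw+(\Phi^w_{b+cs})^*r_s$ belong to $\cC$ and are $O(1+|z|)$ uniformly in $s$. The maps $X_s=F_s\circ\Phi^w_{b+cs}$ satisfy $\partial_sX_s=X_s'v_s$. Hence $X_{1-t}(y(t))$ is constant along solutions of $\dot y=v_{1-t}(y)$, and these solutions exist for $0\leq t\leq1$. If $Y$ is the time-one map, then
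\[
F\circ\Phi^w_{b+c}=\Phi_b^w\circ Y=\lim_{n\to\infty}\Phi_b^w\circ\Phi^{v_{1/n}}_{1/n}\circ\Phi^{v_{2/n}}_{1/n}\circ\cdots\circ\Phi^{v_1}_{1/n}.
\]
Thus $F\circ\Phi^w_{b+c}\in\cE$, and so $F\in\cE$.
\end{proof}

\subsection{The induced map on vector fields}
In the rest of this section, $T\colon\cS\to\cS$ is a continuous endomorphism with $T(\id)=\id$. By the Berkson-Porta theorem, each $u\in\cC$ determines a holomorphic vector field $Lu$ on $\Delta$ such that
\[
T\Phi_t^u=\Phi_t^{Lu},\qquad t\geq0.
\]

\begin{lemma}\label{lie}
The map $L$ extends to a real linear map on $\cC-\cC\supset\fg$ with the following properties.
\begin{enumerate}[\rm(1)]
\item If $p_n,p\in\cO$ are uniformly bounded on $\disc$ and $p_n\to p$ locally uniformly there, then $Lu_{p_n}\to Lu_p$ pointwise.
\item $L[u,v]=[Lu,Lv]$ for $u,v\in\fg$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $L$ is positively homogeneous. For any two holomorphic vector fields, the product formula $(\Phi^u_{t/n}\circ\Phi^v_{t/n})^n\to\Phi_t^{u+v}$ holds near a given point for small $t$. For $u,v\in\cC$ it then holds on $\Delta$ by Vitali's theorem. Applying $T$ and comparing with the local formula for $Lu$ and $Lv$, we get $L(u+v)=Lu+Lv$. So $L$ extends linearly.

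(1) By (\ref{dom}) it suffices to show that $v_n\to v$ in $\cC$ implies $Lv_n\to Lv$ pointwise. If $s_n\to s$, then $\Phi^{v_n}_{s_n}\to\Phi^v_s$. Hence $G_{n,s}:=T\Phi_s^{v_n}$ converges to $G_s:=T\Phi_s^v$ locally uniformly in $(s,z)$. Now
\[
G_{n,t}(z)-z=Lv_n(z)\int_0^tG_{n,s}'(z)\,ds,
\]
and the same identity holds for $G_t$ and $Lv$. Since $\int_0^tG_s'(z)\,ds\neq0$ for small $t>0$, the claim follows.

(2) By bilinearity we may assume that $u\in\cC\cap\fg$ and that $v$ is an interior point of $\cC\cap\fg$. In the coordinate $\zeta$, the flow of $u$ is holomorphic in $(t,\zeta)$ near $\{0\}\times\overline{\disc}$ and fixes the zeros of $q$. Therefore $v_t:=(\Phi^u_t)^*v$ equals $u_{p_t}$, where $p_t(\zeta)$ is holomorphic near $\{0\}\times\overline{\disc}$. In particular $v_t\in\cC$ for small $t\geq0$. Applying $T$ to $\Phi_t^u\circ\Phi_s^{v_t}=\Phi_s^v\circ\Phi_t^u$ and differentiating at $s=0$ gives
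\[
Lv_t=(\Phi_t^{Lu})^*Lv.
\]
Since $\partial_tv_t|_{t=0}=[u,v]$, we obtain (2) by differentiating at $t=0$, which is allowed by (1).
\end{proof}

\subsection{The intertwining map}

\begin{proposition}\label{dich}
One of the following holds.
\begin{enumerate}[\rm(1)]
\item $Lu_r=0$ for all $r\in q^3\cO$. In cases {\rm I}, {\rm II} and {\rm IV} this implies $TF=\id$ for all $F$.
\item After possibly replacing $T$ by $F\mapsto T(\jmath\circ F\circ\jmath)$, there is a nonconstant holomorphic map $h\colon\Delta\to\Delta$ such that
\begin{equation}\label{inter}
h\circ TF=F\circ h,\qquad F\in\cS.
\end{equation}
In cases {\rm II} and {\rm IV}, $h$ commutes with $\jmath$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose first that $Lu_r=0$ for all $r\in q^3\cO$. In cases I, II and IV, the functions $(1-\zeta^{2n})^6p$ lie in $q^3\cO$ and converge boundedly to any given $p\in\cO$. So $L=0$ on $\fg$, and Lemma \ref{gen} applies to $\{F:TF=\id\}$.

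Now suppose that $Lu_{r_0}\neq0$ for some $r_0\in q^3\cO$. We use the identity
\begin{equation}\label{wronski}
\sum_{\text{cyclic}}\big[v_1,[[v_2,v_3],v]\big]=-2\,W(v_1,v_2,v_3)\,v,
\end{equation}
where $W$ is the Wronskian and the sum is over cyclic permutations of the indices. To check it, put $y_1=[v_2,v_3]$ and expand
\[
[v_1,[y_1,v]]=v_1y_1v''-v_1'y_1v'+(v_1'y_1'-v_1y_1'')v.
\]
The cyclic sums of $v_1y_1$, $v_1'y_1$, $v_1'y_1'$ and $v_1y_1''$ are determinants, equal to $0$, $0$, $-W$ and $W$.

Every $r\in q^3\cO$ can be written as $q^3k''$ with $k\in\cO$, and then $W(u_1,u_\zeta,u_k)=r\circ\xi$. Using (\ref{wronski}) before and after applying $L$, we find
\[
Lu_{rp}=W(Lu_1,Lu_\zeta,Lu_k)\,Lu_p,\qquad p\in\cO.
\]
Taking $r=r_0$ and $p=1$ shows that $Lu_1\neq0$. Define meromorphic functions $\theta(p)=Lu_p/Lu_1$. Then $\theta(rp)=\theta(r)\theta(p)$ for $r\in q^3\cO$ and $p\in\cO$. Consequently
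\[
\theta(r_0)\theta(p_1p_2)=\theta(r_0p_1p_2)=\theta(r_0p_1)\theta(p_2)=\theta(r_0)\theta(p_1)\theta(p_2),
\]
so $\theta$ is a unital homomorphism of real algebras. If $\mathbb{K}=\C$, then $\theta(i)=\pm i$. The replacement in (2) changes this sign, so we may assume that $\theta$ is $\mathbb{K}$-linear.

Put $g=\theta(\zeta)$. By Lemma \ref{lie}(1), $g^nLu_1=Lu_{\zeta^n}\to0$. Thus $|g|<1$ outside the zeros of $Lu_1$, and $g$ is a holomorphic map $\Delta\to\disc$. Approximation by Taylor polynomials gives $\theta(p)=p\circ g$ for all $p\in\cO$. Applying $L$ to $[u_1,u_\zeta]=u_q$, we obtain
\[
g'\,Lu_1=q\circ g.
\]
Since $\theta(r_0)\neq0$, the right side is not identically zero, so $g$ is nonconstant. For $h=\xi^{-1}\circ g$ these identities say that $h'\,Lu=u\circ h$ for all $u\in\fg$.

Hence (\ref{inter}) holds for $F=\Phi^u_t$ with $u\in\cC\cap\fg$. The set of $F$ satisfying (\ref{inter}) is a closed subsemigroup. It has the last property required in Lemma \ref{gen}, because $T\Phi^w_t=\Phi_t^{Lw}$ is nonconstant. So it equals $\cS$. In cases II and IV the flows of $Lu$, $u\in\cC$, commute with $\jmath$. This gives $g\circ\jmath=\bar g$, that is, $h\circ\jmath=\jmath\circ h$.
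\end{proof}

A nonconstant holomorphic idempotent is the identity. So the assumption $T(\id)=\id$ is automatic except in case III.

\section{The main results: Multiplicative case}\label{sec4}

The maps listed in Theorems \ref{thm3} and \ref{thm4} are continuous endomorphisms, as their formulas show; note that $\eta_{\mathbb{B}_{\delta_c}(\mu)}(z)=\eta_\mu(cz)/c$. We prove that there are no others.

\subsection{Proof of Theorem \ref{thm3}}
The idempotents of $\cS$ are $\id$ and $0$. If $T(\id)=0$ or $T(0)=\id$, then $T$ is constant and hence of the third kind. So assume $T(\id)=\id$ and $T(0)=0$. Write $\rho_c(z)=cz$ for $|c|\leq1$. The invertible elements of $\cS$ are the rotations, so there is $n\in\mathbb{Z}$ with $T\rho_\lambda=\rho_{\lambda^n}$ for $\lambda\in\tor$. Thus $L(iz)=inz$.

In alternative (2) of Proposition \ref{dich} we have $h(\lambda^nz)=\lambda h(z)$. Comparing Taylor coefficients gives $h=\rho_c$ with $0<|c|\leq1$. This yields the first two kinds of maps.

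In alternative (1), $L$ vanishes on $z^4\cO$. We claim that it vanishes on the ideal $\fn=z^2\cO$ of $\fg=z\cO$. Suppose instead that $0\neq v\in L\fn$. Since $[\fn,\fn]\subset z^4\cO$, all elements of $L\fn$ commute with $v$, so $L\fn\subset\C v$. Since $\fn=[iz,\fn]$, we have $n\neq0$, and $[z,v]$ is a nonzero multiple of $v$. As $v(0)=0$, it follows that $v$ is a multiple of $z^{k+1}$ for some $k\geq1$.

Let $\cE$ be the set of $F$ for which $v\circ TF$ and $(TF)'v$ are linearly dependent. This is a closed condition, and it means that $TF=0$ or $(TF)^*v\in(\C\setminus\{0\})v$. For $u\in\cC\cap\fg$ we have $[Lu,v]\in\C v$, so $\Phi_t^u\in\cE$. Lemma \ref{gen} gives $\cE=\cS$. Solving the differential equation, we see that every nonzero $TF$ satisfies
\begin{equation}\label{mobius}
TF(z)^k=\frac{z^k}{A+Bz^k}
\end{equation}
for some constants $A\neq0$ and $B$.

Since $n\neq0$, the map $T\rho_c$ commutes with all rotations, so $T\rho_c=\rho_{\psi(c)}$. For $0<c<1$ we have $\psi(c)\neq0$ because $\rho_c$ belongs to a flow, and $\psi(c)\to0$ as $c\to0$. Let $F\in\cS$ be a polynomial and let $0<c<1$. Then $G(z)=\varepsilon F(z/c)$ lies in $\cS$ for small $\varepsilon>0$, and $\rho_\varepsilon\circ F=G\circ\rho_c$ gives
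\[
\psi(\varepsilon)\,TF(z)=TG(\psi(c)z).
\]
Thus $TF$ extends to the disc of radius $1/|\psi(c)|$. Letting $c\to0$, we see that $TF$ is entire, hence linear by (\ref{mobius}). Polynomials are dense in $\cS$, so every $TF$ is linear. Then every $Lu$ is linear, which contradicts $k\geq1$. This proves the claim.

Therefore $Lu=L(u'(0)z)$ for $u\in\fg$, and so $TF=T\rho_{F'(0)}$ holds for the flows of $\cC\cap\fg$. By Lemma \ref{gen} it holds for all $F$, and $T$ is of the third kind. \qed

\subsection{Proof of Theorem \ref{thm4}}
If $T$ is not the constant map $\id$, Proposition \ref{dich} provides a map $h$ satisfying (\ref{inter}) and real on $\R$. By (\ref{strip}), the invertible elements of $\cS$ are the translations. So $T\tau_s=\tau_{\kappa s}$ for some $\kappa\in\R$, and $h(z+\kappa s)=h(z)+s$. Thus $\kappa\neq0$ and $h(z)=\alpha z+\log c$, with $\alpha=1/\kappa$ and $c>0$. Since $h$ maps the strip into itself, $|\alpha|\leq1$.

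The element $F(z)=\log(e^z/(1+e^z))$ of $\cS$ has a finite limit at $+\infty$. If $\alpha<0$, then $TF=h^{-1}\circ F\circ h$ would have a finite limit at $-\infty$, contrary to (\ref{strip}). Hence $0<\alpha\leq1$, and in the original variable
\[
\eta_{T(\mu)}(z)=-\big(-c^{-1}\eta_\mu(-c(-z)^\alpha)\big)^{1/\alpha}.
\]
This is $\UU_\alpha^+\circ\mathbb{B}_{\delta_c}$. \qed

\section{The main results: Additive case}\label{sec5}

In this section $\cS$ is $\cF$ or $\cF_+$, and $T\colon\cS\to\cS$ is an arbitrary endomorphism. If $\cS=\cF$, then (F1) shows that $T\tau_s=\tau_{\chi(s)}$ for an additive function $\chi\colon\R\to\R$, not yet known to be continuous.

\subsection{Factorizations}

\begin{lemma}\label{domain}
Let $K\in\cF$ be univalent. Let $\Omega_n\subset\C^+$ be simply connected domains which contain $K(i)$ and converge to $K(\C^+)$ in the sense of kernels with respect to $K(i)$. Suppose that $\Omega_n\supset P_n(\C^+)$, where $P_n\to P$ in $\cF$. Then there are conformal maps $M_n\in\cF$ onto $\Omega_n$ with $M_n\to K$. They can be chosen symmetric if $K$ and the $\Omega_n$ are symmetric.
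\end{lemma}
\begin{proof}
By the kernel theorem there are conformal maps $R_n\colon\C^+\to\Omega_n$ with $R_n(i)=K(i)$ and $R_n\to K$. Put $N_n=R_n^{-1}\circ P_n$. For the hyperbolic distance of $\C^+$ and fixed $n$,
\[
\operatorname{dist}(i,N_n(iy))\geq\operatorname{dist}(K(i),P_n(iy))\geq\operatorname{dist}(i,iy)-O(1),\qquad y\to\infty.
\]
By the Julia-Carath\'eodory theorem there is an automorphism $\gamma_n$ of $\C^+$ such that $Q_n=\gamma_n\circ N_n$ lies in $\cF$. We may assume $\Re Q_n(i)=0$. The map $\widetilde M_n=R_n\circ\gamma_n^{-1}$ satisfies $\widetilde M_n\circ Q_n=P_n$, so it lies in $\cF$ by (F1). Put $M_n=\widetilde M_n\circ\tau_{\Re\gamma_n(i)}$.

We have $\Im z\leq\Im Q_n(z)\leq\Im P_n(z)$. So every subsequence has a further subsequence along which $Q_n\to Q\in\cF$ and $\widetilde M_n\to M$, where $M\circ Q=P$. Then $M\in\cF$, and $M$ is univalent. By (F2) there is a point $z_0$ in the ranges of both $K$ and $M$. Now $\gamma_n$ sends $R_n^{-1}(z_0)$ to $\widetilde M_n^{-1}(z_0)$, and both of these sequences converge in $\C^+$. So we may also assume that $\gamma_n$ converges to an automorphism $\gamma$. Since $K=M\circ\gamma$, (F2) shows that $\gamma\in\cF$, so $\gamma$ is a translation. Hence $M_n\to M\circ\gamma=K$ along this subsequence, and therefore along the whole sequence.

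Finally, $M_n$ is the only conformal map onto $\Omega_n$ which lies in $\cF$ and satisfies $\Re M_n^{-1}(K(i))=0$. This gives the assertion about symmetry.
\end{proof}

\begin{lemma}\label{factor}
\begin{enumerate}[\rm(1)]
\item Let $K_n,K\in\cS$ be univalent and $K_n\to K$. For large $n$ there are univalent $A_n,B_n\in\cS$, both tending to $\id$, such that $K_n\circ A_n=K\circ B_n$.
\item Let $K\in\cF$ and $\Re K'>0$. Then $K=M_n\circ B_n$, where $B_n\to\id$ in $\cF$ and each $M_n\in\cF$ is univalent and comes from a compactly supported measure.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Write $K_n=F_{\mu_n}$ and $K=F_\mu$, and put $P_n=F_{\mu_n\boxplus\mu}$. By (F3), $P_n\to K^\sharp$, and $P_n(\C^+)$ lies in a component $\Omega_n$ of $K_n(\C^+)\cap K(\C^+)$. This component is simply connected, and it is symmetric if $\cS=\cF_+$. Any compact subset of $K(\C^+)$ can be enlarged to a connected one containing a neighborhood of $K^\sharp(i)$. By Hurwitz's theorem it then lies in $\Omega_n$ for large $n$. So Lemma \ref{domain} applies. Take $A_n=K_n^{-1}\circ M_n$ and $B_n=K^{-1}\circ M_n$.

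(2) The vector field $i/K'$ has positive imaginary part, and $K$ carries its flow to $z\mapsto z+it$. Hence $K(\C^+)$ is invariant under upward shifts. So is
\[
\Omega_n=K(\C^+)\cup\{z\in\C^+:|\Re z|>n\},
\]
whose complement in $\C^+$ is bounded by (F2). Thus $\Omega_n$ is a simply connected domain, and $\Omega_n\to K(\C^+)$ in the sense of kernels. Apply Lemma \ref{domain} with $P_n=K$, and put $B_n=M_n^{-1}\circ K$. Since $\C^+\setminus\Omega_n$ is bounded, Schwarz reflection shows that $M_n-\id$ is holomorphic at $\infty$ with real coefficients. So the corresponding measure has compact support.
\end{proof}

\subsection{Automatic continuity}

The spaces $\cP(\R)$ and $\cP(\R_+)$ are completely metrizable, and $\rhd$ and $\boxplus$ are continuous. We will use the following consequence. If $E_1,E_2,\ldots\in\cS$ are chosen successively, each close enough to $\id$, then
\[
\lim_{k\to\infty}E_k\circ\cdots\circ E_j\quad\text{exists in $\cS$ for every }j.
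\]
It suffices that the factor $E_k$ move each of the finitely many earlier products by less than $2^{-k}$. The same holds for $\boxplus$ and measures close to $\delta_0$.

\begin{lemma}\label{chi}
If $\cS=\cF$ and $\chi\equiv0$, then every $TF$ is a translation.
\end{lemma}
\begin{proof}
We first show that $TF=\id$ when $F$ comes from a compactly supported measure, by the classical iterative solution of Abel's equation. After composing with a translation we have $F(z)=z+1+\int(x-z)^{-1}m(dx)$, where $m$ is finite and compactly supported. For large $y$, the iterates $z_n=F^n(iy)$ satisfy
\[
\Im z_n\geq y,\qquad\Re z_n\geq n/2,\qquad\Im z_{n+1}\leq(1+C|z_n|^{-2})\Im z_n.
\]
Hence $\Im z_n\leq ye^{C'/y}$, with $C'$ independent of $n$ and $y$. By Harnack's theorem and (F1), $\Im F^n$ increases to $\Im P$ for some $P\in\cF$. Then $P\circ F=\tau_a\circ P$ for some real $a$. So $TP\circ TF=TP$, and $TF=\id$ by (F2).

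Let $\mathcal{R}$ be the set of $G\in\cF$ for which there is a sequence $B_n\to\id$ with $TB_n=G$ for all $n$. It is a semigroup. By Lemmas \ref{sharp} and \ref{factor}(2) and the first paragraph, it contains $T(F^\sharp)=TF\circ T(F^\flat)$ for every $F$. Suppose that some $TF$ is not a translation. Then $\mathcal{R}$ contains an element $G_0$ which is not a translation.

Given $G_1,G_2,\ldots\in\mathcal{R}$, choose measures $\mu_k$ with $TF_{\mu_k}=G_k$ such that $\nu_j=\lim_k\mu_j\boxplus\cdots\boxplus\mu_k$ exists for every $j$. Each $\mu_k$ is a free summand of $\nu_1\boxplus\nu_1$. By (F3), the element $G=T(F_{\nu_1}^\sharp)\circ G_0$ of $\mathcal{R}$ can be written as $G_k\circ Q_k$ for every $k$, where $Q_k\in\cF$ is not a translation.

By transfinite recursion we therefore get elements $G_\alpha\in\mathcal{R}$, indexed by all countable ordinals, such that $G_\beta=G_\alpha\circ Q_{\alpha\beta}$ for $\alpha<\beta$, where $Q_{\alpha\beta}\in\cF$ is not a translation. For some integer $M$, uncountably many of the inverses $G_\alpha^{-1}$ in (F2) are defined on $\Gamma_{1,M}$. For two such indices $\alpha<\beta$ we have $G_\alpha^{-1}=Q_{\alpha\beta}\circ G_\beta^{-1}$, first at $iy$ for large $y$ and then on all of $\Gamma_{1,M}$. So the real numbers $\Im G_\alpha^{-1}(i(M+1))$ decrease strictly along an uncountable well-ordered set. This is impossible.
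\end{proof}

\begin{lemma}\label{imag}
Assume that $\cS=\cF_+$, or that $\cS=\cF$ and $\chi\not\equiv0$. If $E_n\to\id$ in $\cS$, then $TE_n-\Re TE_n(i)\to\id$.
\end{lemma}
\begin{proof}
The harmonic functions $\Im TE_n(z)-\Im z$ are nonnegative, so it suffices to show that they tend to $0$ at $i$. Otherwise, after passing to a subsequence, $\Im TE_n(i)\geq1+\varepsilon$ for all $n$ and some $\varepsilon>0$.

Starting from $z_0=i$, we define successively
\[
\widehat E_k=\tau_{s_k}\circ E_{n_k}\circ\tau_{-s_k},\qquad z_k=T\widehat E_k(z_{k-1}).
\]
If $\cS=\cF$, the range of $\chi$ is dense, and we choose $s_k$ with $|\chi(s_k)-\Re z_{k-1}|\leq1$. If $\cS=\cF_+$, then $\Re z_{k-1}=0$, and we take $s_k=0$ and read $\chi(s_k)$ as $0$. After $s_k$ is fixed, we choose $n_k$ so large that all the limits $P_j=\lim_k\widehat E_k\circ\cdots\circ\widehat E_j$ will exist.

From $P_1=P_{k+1}\circ\widehat E_k\circ\cdots\circ\widehat E_1$ we get $1\leq\Im z_k\leq\Im TP_1(i)$. So the points $z_{k-1}-\chi(s_k)$ stay in a compact subset of $\C^+$. By Harnack's inequality,
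\[
\Im z_k-\Im z_{k-1}=\Im TE_{n_k}(z_{k-1}-\chi(s_k))-\Im z_{k-1}\geq c\,\varepsilon
\]
with $c>0$ independent of $k$. This contradicts the boundedness of $\Im z_k$.
\end{proof}

\begin{proposition}\label{auto}
Every endomorphism of $\cF_+$ is continuous. So is every endomorphism of $\cF$ whose values are not all translations.
\end{proposition}
\begin{proof}
\emph{Step 1: if $E_n\to\id$ and the $E_n$ are univalent, then $TE_n\to\id$.} For $\cF_+$ this is Lemma \ref{imag}, since $\Re TE_n(i)=0$. So let $\cS=\cF$. By Lemma \ref{chi} we have $\chi\not\equiv0$, and Lemma \ref{imag} applies.

By Lemma \ref{sharp}, there is $K\in\cF$ with $\Re K'>0$ such that $TK$ is not a translation. Write $K=M_n\circ B_n$ as in Lemma \ref{factor}(2). If all $TM_n$ were translations, then $\Im TK(i)=\Im TB_n(i)\to1$, which is false. Composing a suitable $M_n$ with a translation, we obtain a univalent $F\in\cF$ with $F(z)=z+O(1/z)$ at $\infty$ such that $G=TF$ is not a translation. Put $F^{(s)}=\tau_s\circ F\circ\tau_{-s}$. Then
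\begin{equation}\label{far}
F^{(s)}\to\id\quad(|s|\to\infty),\qquad\Im TF^{(s)}(z)=\Im G(z-\chi(s)).
\end{equation}

Let $x_n\in\R$ and $|x_n|\to\infty$. Using rational multiples of one number at which $\chi$ does not vanish, we can find $s_n$ with $|s_n|\to\infty$ and $\chi(s_n)-x_n\to0$. This has two consequences.

First, (\ref{far}) and Lemma \ref{imag} give $\Im G(i-x_n)\to1$. Since $\Im G(i)>1$, the function $\Im G$ has no nonzero real period.

Second, $\Re TX_n(i)$ is bounded whenever $X_n\to\id$ in $\cF$. If not, pass to a subsequence along which $x_n=\Re TX_n(i)$ satisfies $|x_n|\to\infty$. Then $F^{(s_n)}\circ X_n\to\id$, whereas
\[
\Im T(F^{(s_n)}\circ X_n)(i)=\Im G\big(TX_n(i)-\chi(s_n)\big)\to\Im G(i)>1.
\]
This contradicts Lemma \ref{imag}.

Now Lemma \ref{factor}(1) gives $E_n\circ F\circ A_n=F\circ B_n$ with $A_n,B_n\to\id$. By the second consequence, every subsequence has a further one along which $TE_n\to\tau_e$, $TA_n\to\tau_a$ and $TB_n\to\tau_b$ for some real $e,a,b$. In the limit,
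\[
G(z+a)+e=G(z+b).
\]
By the first consequence $a=b$, and so $e=0$. This proves Step 1.

\emph{Step 2: continuity everywhere.} We use the following observation. If $X_n\circ Y_n\to X\circ Y$ and $Y_n\to Y$, with all maps in $\cF$, then $X_n\to X$. Indeed, $X_n(Y_n(i))$ converges in $\C^+$, so $(X_n)$ is relatively compact among holomorphic self-maps, and each limit agrees with $X$ on the open set $Y(\C^+)$.

Let $K_n\to K$ be univalent elements of $\cS$. By Lemma \ref{factor}(1) and Step 1 we have $TK_n\circ TA_n=TK\circ TB_n$ with $TA_n,TB_n\to\id$. Hence $TK_n\to TK$. Finally, let $F_n\to F$ be arbitrary in $\cS$. By Lemma \ref{sharp} and the univalent case, $T(F_n^\flat)\to T(F^\flat)$ and
\[
TF_n\circ T(F_n^\flat)=T(F_n^\sharp)\to T(F^\sharp)=TF\circ T(F^\flat).
\]
Therefore $TF_n\to TF$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
By Proposition \ref{auto}, $T$ is continuous. Since it is nonconstant, alternative (2) of Proposition \ref{dich} holds, possibly after replacing $T$ by $T\circ\D_{-1}$. We have $\chi(s)=cs$ for some real $c$, and (\ref{inter}) gives $h(z+cs)=h(z)+s$. Thus $c\neq0$ and $h(z)=z/c-a+ib$ with $a,b\in\R$. Since $h(\C^+)\subset\C^+$, we have $c>0$ and $b\geq0$. Then
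\[
TF(z)=c\big(F(z/c-a+ib)+a-ib\big),
\]
that is, $T=\D_c\circ\mathbb{A}_{a,b}$. The reflected case is covered by the identity $\mathbb{A}_{a,b}\circ\D_{-1}=\D_{-1}\circ\mathbb{A}_{-a,b}$. These maps are clearly injective, and they preserve $\boxplus$ and $\uplus$ by \cite{AH}. \qed

\subsection{Proof of Theorem \ref{thm2}}
Let $T$ be an endomorphism other than the constant $\delta_0$. We apply Propositions \ref{auto} and \ref{dich} and change the variable by $z\mapsto-z^2$. This gives a nonconstant holomorphic self-map $h$ of $\C\setminus\R_-$, positive on $(0,\infty)$, such that
\begin{equation}\label{half}
h\circ H_{T(\mu)}=H_\mu\circ h,\qquad\mu\in\cP(\R_+).
\end{equation}
For $0<\beta\leq1$, consider the monotone stable semigroup $H_{\mu_t}(z)=(z^\beta+\beta t)^{1/\beta}$, whose generator is $z^{1-\beta}$. The generator of its image,
\[
g_\beta=\lim_{t\downarrow0}\frac{H_{T(\mu_t)}-\id}{t},
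\]
is a complete Bernstein function. Differentiating (\ref{half}) gives $h'g_\beta=h^{1-\beta}$. So $g_\beta\neq0$, and $h'h^{\beta-1}=1/g_\beta$ is a Stieltjes function. Taking $\beta=1$ and $\beta\downarrow0$, we see that $h\in\cH$. Moreover $h=(g_{1/2}/g_1)^2$, which proves uniqueness.

Conversely, let $h\in\cH$ and write $h'(z)=a+\int(z+x)^{-1}m(dx)$. Then
\[
h(z)=h(1)+a(z-1)+\int_{\R_+}\log\frac{z+x}{1+x}\,m(dx)
\]
extends to $\C\setminus\R_-$ and maps $\C^+$ into $\C^+$. On $\C^+$ either $\Im h'<0$ or $h'$ is a positive constant, so $h$ is univalent there. As $h$ is strictly increasing on $(0,\infty)$ and commutes with conjugation, it is a univalent self-map of $\C\setminus\R_-$.

The vector fields $1/h'$ and $h/h'$ have nonnegative imaginary part on $\C^+$, and $h$ carries their flows to $z\mapsto z+t$ and $z\mapsto e^tz$. Therefore $h(\C^+)$ is invariant under $z\mapsto(1+t)z+s$ for all $s,t\geq0$. Let $\mu\in\cP(\R_+)$ and $z\in\C^+$. Since $H_\mu-\id$ is complete Bernstein, its value at $z$ lies in the cone spanned by $1$ and $z$. Hence $H_\mu$ maps $h(\C^+)$ into itself.

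The function $xh'(x)/h(x)$ is nondecreasing, so it is at least some $c>0$ for $x\geq1$. In particular $h(x)\to\infty$ as $x\to\infty$. Since $H_\mu(x)\geq x$, the map $H_\mu$ also preserves $h((0,\infty))$. Thus $G=h^{-1}\circ H_\mu\circ h$ is well defined on $\C\setminus\R_-$, and it is a complete Bernstein function with $G(x)\geq x$. For $x\geq1$,
\[
0\leq c\log\frac{G(x)}x\leq\int_x^{G(x)}\frac{h'(y)}{h(y)}\,dy=\log\frac{H_\mu(h(x))}{h(x)},
\]
and the right side tends to $0$ as $x\to\infty$. So $G=H_{T_h(\mu)}$ for a unique $T_h(\mu)\in\cP(\R_+)$. The map $T_h$ clearly preserves $\rhd$. \qed

\section{Examples}\label{sec6}

\subsection{The maps $T_h$ and the Markov-Krein transform}
Let $h\in\cH$. Since $h$ is positive and concave, $xh'(x)/h(x)\leq1$. Hence
\begin{equation}\label{nu}
\frac{h'(z)}{h(z)}=\alpha\int_{\R_+}\frac{\nu(dx)}{z+x}
\end{equation}
for unique $\alpha\in(0,1]$ and $\nu\in\cP(\R_+)$. If $\int\log(1+x)\,\nu(dx)<\infty$, the Markov-Krein transform $\mathcal{M}(\nu)$ of \cite{K} is given by $H_{\mathcal{M}(\nu)}(z)=\exp\int\log(z+x)\,\nu(dx)$.

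\begin{proposition}
Let $h\in\cH$, and let $\alpha$ and $\nu$ be as in {\rm(\ref{nu})}.
\begin{enumerate}[\rm(1)]
\item If $\int\log(1+x)\,\nu(dx)<\infty$, then for some $c>0$,
\[
\mathcal{M}(\nu)\rhd T_h(\mu)=\MM_\alpha^+(\D_c(\mu))\rhd\mathcal{M}(\nu),\qquad\mu\in\cP(\R_+).
\]
\item Suppose that for every $s>0$ there is $s'>0$ with $T_h\circ\D_s=\D_{s'}\circ T_h$. Then $T_h=\MM_\alpha^+\circ\D_c$ for some $c>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Integrating (\ref{nu}) gives $h=(H_{\mathcal{M}(\nu)})^\alpha/c$. Substitute this into (\ref{half}), multiply by $c$ and raise to the power $1/\alpha$.

(2) We have $\D_s=T_{z/s}$ and $T_{h_1}\circ T_{h_2}=T_{h_2\circ h_1}$. By uniqueness in Theorem \ref{thm2}, $h(x)/s=h(x/s')$. So $h^{-1}(h(x)/s)$ is linear in $x$. Differentiating at $s=1$ shows that $h/h'$ is linear, and so $h(x)=x^\alpha/c$.
\end{proof}

\begin{example}
Let $0<\beta<1$, and let $\sigma$ be the positive Boolean, monotone or free stable law of index $\beta$, normalized as in \cite{AH}. Then $h=H_\sigma$ satisfies, respectively,
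\begin{align*}
&h=z+z^{1-\beta}, && h'=1+(1-\beta)z^{-\beta}, && h'/h=(1-\beta)/z+\beta/h;\\
&h=(z^\beta+1)^{1/\beta}, && 1/h'=(1+z^{-\beta})^{1-1/\beta}, && h/h'=z+z^{1-\beta};\\
&h-h^{1-\beta}=z, && 1/h'=1-(1-\beta)h^{-\beta}, && h/h'=(1-\beta)z+\beta h.
\end{align*}
The last column restates the Markov-Krein identities for these laws found in \cite{AH}. Together with the middle column it shows that $h\in\cH$; in the free case note that $h>1$ on $(0,\infty)$. Hence for every $\mu\in\cP(\R_+)$ there is a unique $\mu'\in\cP(\R_+)$ with
\[
\mu\rhd\sigma=\sigma\rhd\mu',
\]
and $\mu\mapsto\mu'$ is an endomorphism. As $h$ is not a multiple of a power, this endomorphism is not of the form $\MM_\alpha^+\circ\D_c$.
\end{example}

\begin{example}
Let $\kappa\colon\R_+\to\R$ be continuous and nonincreasing. Let $h$ be the conformal map of $\C\setminus\R_-$ onto
\[
\Omega=\{x+iy:x>|y|\,\kappa(|y|)\}
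\]
with $h(1)=1$ and $h'(1)>0$. The domain $\Omega$ is invariant under conjugation, and under $z\mapsto z+t$ and $z\mapsto e^tz$ for $t\geq0$. So $h^{-1}(h+t)-\id$ and $h^{-1}(e^th)-\id$ are complete Bernstein functions. Their derivatives at $t=0$ are $1/h'$ and $h/h'$, and therefore $h\in\cH$. By Theorem \ref{thm2}, different functions $\kappa$ give different endomorphisms. Constant functions $\kappa$ give the maps $\MM_\alpha^+$ with $0<\alpha<1$.
\end{example}

\subsection{A discontinuous endomorphism}

\begin{example}\label{wild}
We show that the hypothesis of Theorem \ref{thm1} cannot be weakened to ``$T$ is nonconstant''. For $F\in\cF$ with Nevanlinna measure $m$, put
\[
\ell_F(z)=\log\frac{\Im F(z)}{\Im z}=\log\Big(1+\int_\R\frac{1+x^2}{|z-x|^2}\,m(dx)\Big).
\]
Then $\ell_{F\circ G}=\ell_F\circ G+\ell_G$. For large $y$ we have $|G(iy)-iy|\leq y/2$, and so
\[
|\ell_F(G(iy))-\ell_F(iy)|\leq8y\int_\R\frac{1+x^2}{(x^2+y^2)^{3/2}}\,m(dx).
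\]
Since $m$ is finite, the right side is integrable on $[1,\infty)$ with respect to $dy/y$. Let $V$ be the space of real continuous functions on $[1,\infty)$ modulo those integrable with respect to $dy/y$. The class of $y\mapsto\ell_F(iy)$ therefore defines a homomorphism $\cF\to V$.

This homomorphism vanishes on compactly supported measures, for which $\ell_F(iy)=O(y^{-2})$. It does not vanish when $\int\log(1+x^2)\,m(dx)=\infty$, because
\[
\int_1^\infty\frac{1+x^2}{x^2+y^2}\,\frac{dy}y\geq\frac12\log(1+x^2).
\]
Composing with a suitable linear functional on $V$, which exists by the axiom of choice, we get a nonzero homomorphism $\Lambda\colon(\cP(\R),\rhd)\to\R$ vanishing on a dense set. Thus $\mu\mapsto\delta_{\Lambda(\mu)}$ is a discontinuous endomorphism.
\end{example}

\end{document}
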